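\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\prob}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\Vert #1\Vert_L}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Optimal Forms of Newman's Inequality for L-Weakly Dependent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arab and Oliveira extended Newman's inequality for characteristic functions from associated to L-weakly dependent variables. We determine how far this extension can be improved. Its constant 4 may be replaced by $\sqrt2$ and by nothing smaller, while Newman's original form, with distinct frequencies, is false whatever the constant. A continuous real test function may replace the complex exponential if and only if its second derivative is a Fourier--Stieltjes transform. We also couple any number of L-weakly dependent variables with bounded variances to independent ones, with average error $O(D^{2/5})$, where $D$ is the sum of the dependence coefficients. The constant $\sqrt2$, the class of test functions and the exponent $2/5$ are optimal even for stationary, 1-dependent, quasi-associated sequences. Finally, for stationary uniform variables with coefficients $O(k^{-\theta})$, U-statistics of order two whose kernel has a continuous mixed derivative have bias $O(1/n)$ if $\theta>6/5$. In contrast with association, this may fail if $1<\theta<6/5$.
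\end{abstract}

\section{Introduction}
Much of the asymptotic theory of associated variables depends on one principle: the covariances control the distance to independence. Its best known expression is due to Newman~\cite{New80,New84}. For positively or negatively associated variables,
\begin{equation}\label{eq:newman}
\Abs{\E e^{i\sum_jt_jX_j}-\prod_j\E e^{it_jX_j}}\leq\sum_{j<k}\Abs{t_jt_k}\Abs{\Cov(X_j,X_k)}.
\end{equation}
In that setting there is nothing special about exponentials. The sum of the variables is comparable, in the convex order, with the sum of independent copies (Denuit, Dhaene and Ribas~\cite{DDR01}, Shao~\cite{Shao00}). Consequently, an analogous bound holds for every function of the sum with bounded second derivative, see Boutsikas and Vaggelatou~\cite{BV02}.

Several dependence notions retain from association only a bound on covariances of Lipschitz functions, following Doukhan and Louhichi~\cite{DL99}. Among them are the quasi-association of Bulinski and Suquet~\cite{BulSuq01}, for which we refer to the monograph~\cite{BS07}, and the more general L-weak dependence of Arab and Oliveira~\cite{AO17}. The latter authors proved (\ref{eq:newman}) for equal frequencies, with their coefficients in place of the covariances and an additional factor~4, and built their Central Limit Theorem on it. The factor comes from the passage to complex valued functions, for which a factor 2 is indicated in Remark~2.2 of Doukhan and Wintenberger~\cite{DW07}. One may ask whether the factor, the equal frequencies and the restriction to exponentials are merely features of the proof.

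We show that in each respect there is a real difference from association. The best factor is $\sqrt2$. With distinct frequencies, (\ref{eq:newman}) fails whatever the factor, although it holds if $\Abs{t_jt_k}$ is replaced by $\sqrt2\max(t_j^2,t_k^2)$. The continuous real functions of the sum that satisfy an inequality of Newman type are exactly those whose second derivative is the Fourier transform of a finite measure.

A weaker form of the principle does hold for all Lipschitz functions of the whole sample. For variables with bounded variances we construct a coupling with independent copies whose average error is at most of order $D^{2/5}$, where $D$ is the sum of the coefficients, uniformly in the sample size. An example shows that $2/5$ cannot be increased. For this exponent, as for the constant and the test functions, the examples are strictly stationary, 1-dependent and quasi-associated. Finally, the difference persists asymptotically. For stationary uniform variables, the decay exponent that guarantees a bias $O(1/n)$ for U-statistics whose kernel has a continuous mixed derivative is $6/5$, while under association summability is enough. We do not decide the case where the exponent equals $6/5$.

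The tools come from the theory of bilinear forms. The constant $\sqrt2$ is the Grothendieck constant of order two, computed by Krivine~\cite{Kri79}. The description of the test functions parallels Bennett's~\cite{Ben77} description of Toeplitz Schur multipliers. Our use of random signs goes back to Littlewood~\cite{Lit30}, and the closest probabilistic precedent we know is the coupling of strongly mixing variables by Bradley~\cite{Bra83}.

Section~2 gives the definitions and the basic examples, and Section~3 proves the inequalities behind the upper bounds. Section~4 treats Newman's inequality, first for characteristic functions and then for general test functions. Section~5 is devoted to the coupling and Section~6 to U-statistics.

\section{Definitions and framework}
All random variables are square integrable. The Lipschitz norm $\norm{f}$ is taken with respect to the distance $\sum_j\Abs{x_j-y_j}$, as in the proofs of~\cite{AO17}.

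\begin{definition}\label{def:weak}
The variables $X_1,\ldots,X_n$ are L-weakly dependent, with coefficients $\gamma_{jk}=\gamma_{kj}\geq0$, if
$$
\Abs{\Cov\left(f(X_j,j\in I),g(X_k,k\in J)\right)}\leq\norm{f}\norm{g}\sum_{j\in I}\sum_{k\in J}\gamma_{jk}
$$
for all disjoint $I,J\subset\{1,\ldots,n\}$ and all real Lipschitz functions $f$ and $g$. They are quasi-associated if this holds with $\gamma_{jk}=\Abs{\Cov(X_j,X_k)}$.
\end{definition}
The definition in~\cite{AO17} is the case $\gamma_{jk}=\gamma_{\Abs{j-k}}$. For infinite sequences we always use coefficients of this form, with $\sum_k\gamma_k<\infty$. General arrays are convenient because they allow us to reorder the variables.

Let $X_1^*,\ldots,X_n^*$ be independent, with $X_j^*$ distributed as $X_j$, and let $S_n$ and $S_n^*$ be the sums of the two families. Put
$$
\Delta_n(F)=\E F(S_n)-\E F(S_n^*),\qquad \Gamma_n=\sum_{1\leq j<k\leq n}\gamma_{jk},\qquad D_n=\frac{\Gamma_n}{n}.
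$$
For a sequence, $\Gamma_n=\sum_{k<n}(n-k)\gamma_k$ and $D_n\leq D=\sum_k\gamma_k$. The inequality in Section~5 of~\cite{AO17} reads $\Abs{\Delta_n(F)}\leq4t^2\Gamma_n$ for $F(x)=e^{itx}$.

Our first lemma turns finite examples into stationary ones.

\begin{lemma}\label{lem:embed}
Let $(Z^1,\ldots,Z^m)$ be L-weakly dependent with coefficients $g_{rs}$, let $(Z_l^1,\ldots,Z_l^m)$, $l\in\Z$, be independent copies of this vector, and let $p_1<\cdots<p_m$ be integers. Then $X_j=\sum_rZ^r_{j-p_r}$ is strictly stationary and L-weakly dependent, with
$$
\gamma_k=\sum_{r<s:\ p_s-p_r=k}g_{rs}.
$$
\end{lemma}
\begin{proof}
Stationarity is clear. Take $f$, $g$, $I$, $J$ as in Definition~\ref{def:weak}. Let $\mathcal F_l$ be generated by the copies with index at most $l$, and let $f_l$ and $g_l$ be the conditional expectations of $f(X_j,j\in I)$ and $g(X_k,k\in J)$ given $\mathcal F_l$. By the orthogonality of martingale differences, the covariance to be bounded is the finite sum $\sum_l\E\,\Cov(f_l,g_l\mid\mathcal F_{l-1})$.

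Given $\mathcal F_{l-1}$, the variable $f_l$ is a function of those $Z_l^r$ with $l+p_r\in I$, with Lipschitz norm at most $\norm f$. The same is true of $g_l$ and $J$. So the $l$-th term is bounded in absolute value by $\norm f\norm g\sum g_{rs}$, where the sum is over $l+p_r\in I$ and $l+p_s\in J$. Summing over $l$ gives the result.
\end{proof}

Denote by $\mathcal Q$ the class of strictly stationary, 1-dependent, quasi-associated sequences that take finitely many values. For these we always choose $\gamma_k=\Abs{\Cov(X_0,X_k)}$, so $\Gamma_n=(n-1)\gamma_1$. We call a nonzero, finitely supported real matrix $(m_{ab})_{a,b\in\Z}$ \emph{admissible} if
$$
\Big\vert\sum_{a,b}m_{ab}x_ay_b\Big\vert\leq\sum_{a,b}m_{ab}\qquad\mbox{for all }x_a,y_b\in[-1,1].
$$
This property is preserved by positive multiples and by relabelling rows and columns.

\begin{example}\label{ex:matrix}\rm
Given an admissible matrix and $h>0$, define the signed measures
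$$
d_a=\delta_{(a+1)h}-\delta_{ah},\qquad\rho=\sum_{a,b}m_{ab}\,d_a\otimes d_b,\qquad\bar\rho=\sum_{a,b}m_{ab}\,d_a*d_b.
$$
Let $\nu$ be a finitely supported probability measure such that $\nu\otimes\nu+\rho\geq0$, and let $(U,V)$ have this distribution. Both margins are $\nu$, and $\Cov(f(U),g(V))=\int f\otimes g\,d\rho$. By admissibility,
$$
\Abs{\Cov(f(U),g(V))}\leq\norm f\norm g\,h^2\sum_{a,b}m_{ab}=\norm f\norm g\,\Cov(U,V).
$$
Take independent copies $(U_j,V_j)$ and put $X_j=U_j+V_{j-1}$. By Lemma~\ref{lem:embed} this sequence belongs to $\mathcal Q$, with $\gamma_1=h^2\sum m_{ab}$. As $S_n=V_0+\sum_{j=1}^{n-1}(U_j+V_j)+U_n$, the distributions of $S_n$ and $S_n^*$ are, respectively,
\begin{equation}\label{eq:laws}
\nu^{*2}*(\nu^{*2}+\bar\rho)^{*(n-1)}\qquad\mbox{and}\qquad\nu^{*2n}.
\end{equation}
\end{example}

\begin{example}\label{ex:cyclic}\rm
Let $(q_r)$ be a real sequence with period $N$ and mean $\bar q$. Let $\lambda>0$ satisfy $\vert\sum_{r=1}^Nq_re^{2\pi irs/N}\vert\leq\lambda$ for every integer $s$. For $a$ and $b$ in a set of $N$ consecutive integers, put
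$$
m_{ab}=q_{a+b}-\bar q+\lambda/N.
$$
Up to the order of its columns this is a circulant matrix. Its singular values are $\lambda$ and the moduli of the sums above for $s=1,\ldots,N-1$. Hence $\vert\sum m_{ab}x_ay_b\vert\leq N\lambda=\sum m_{ab}$ for $x_a,y_b\in[-1,1]$, and the matrix is admissible.

In particular, let $N$ be an odd prime and $\chi$ the Legendre symbol modulo $N$. Then $\chi$ has mean zero and its nontrivial Gauss sums have modulus $\sqrt N$. So $\chi(a+b)+N^{-1/2}$, $0\leq a,b<N$, is admissible.
\end{example}

These examples give a necessary condition for any inequality of Newman type. Write $\partial_h^2F(x)=h^{-2}(F(x+h)-2F(x)+F(x-h))$.

\begin{lemma}\label{lem:test}
Let $n\geq2$ and $F:\R\to\mathbb C$. Assume that $\Abs{\Delta_n(F)}\leq C\Gamma_n$ for every centered sequence in $\mathcal Q$. Then, for every admissible matrix and every $h>0$,
\begin{equation}\label{eq:test}
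\Big\vert\sum_{a,b}m_{ab}\,\partial_h^2F((a+b+1)h)\Big\vert\leq C\sum_{a,b}m_{ab}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu_0$ be uniform on a finite symmetric set whose square contains the support of $\rho$, and let $\nu=(1-\eta)\delta_0+\eta\nu_0$, with $0<\eta<1$. For small $\varepsilon>0$, Example~\ref{ex:matrix} applies to $(\varepsilon m_{ab})$ and gives a centered sequence. By (\ref{eq:laws}),
$$
\Delta_n(F)=(n-1)\varepsilon\int F\,d(\bar\rho*\nu^{*(2n-2)})+O(\varepsilon^2),
$$
while $\Gamma_n=(n-1)\varepsilon h^2\sum m_{ab}$. Let $\varepsilon\to0$ and then $\eta\to0$. We obtain $\vert\int F\,d\bar\rho\vert\leq Ch^2\sum m_{ab}$, which is (\ref{eq:test}).
\end{proof}

\section{Inequalities obtained by discretization}
We shall use three classical results. The first is Grothendieck's inequality, see Pisier~\cite{Pis12}. If a finite real matrix satisfies $\vert\sum m_{ab}x_ay_b\vert\leq\kappa$ for all $x_a,y_b\in[-1,1]$, then
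\begin{equation}\label{eq:groth}
\Big\vert\sum_{a,b}m_{ab}\langle u_a,v_b\rangle\Big\vert\leq K_G\,\kappa
\end{equation}
for all vectors $u_a,v_b$ in the unit ball of a Euclidean space, where $K_G$ is an absolute constant. Krivine~\cite{Kri79} proved that for vectors in $\R^2$ one may replace $K_G$ by $\sqrt2$.

The second is Khintchine's inequality with the constant of Szarek~\cite{Sza76}. Together with the Cauchy--Schwarz inequality it gives, for real $c_l$ and independent symmetric signs $\varepsilon_l$,
\begin{equation}\label{eq:khin}
\sum_{l=1}^K\Abs{c_l}\leq\sqrt{2K}\;\E_\varepsilon\Big\vert\sum_{l=1}^K\varepsilon_lc_l\Big\vert.
\end{equation}

The third is Hoeffding's formula (compare Lehmann~\cite{Leh66}). Put $H_{Y,Z}(y,z)=\Cov(\I_{Y>y},\I_{Z>z})$, and let $Z^*$ be a copy of $Z$ independent of $Y$. Suppose that, up to integrable functions of one variable, $\Phi(y,z)=\int_0^y\int_0^zA$ with $A$ bounded. Then, by Fubini's theorem,
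\begin{equation}\label{eq:hoef}
\E\Phi(Y,Z)-\E\Phi(Y,Z^*)=\iint A\,H_{Y,Z}.
\end{equation}

To a grid $x_0<\cdots<x_K$ we attach the functions
$$
r_l(x)=\min(\max(x,x_{l-1}),x_l)-x_{l-1},\qquad l=1,\ldots,K.
$$
Note that $\norm{\sum_lc_lr_l}=\max_l\Abs{c_l}$.

\begin{lemma}\label{lem:pair}
If the pair $(Y,Z)$ is L-weakly dependent with coefficient $\gamma$, then
$\Abs{\E e^{i(Y+Z)}-\E e^{iY}\E e^{iZ}}\leq\sqrt2\,\gamma$.
\end{lemma}
\begin{proof}
The piecewise linear interpolation of $e^{ix}$ on a grid, kept constant outside the grid, is $f=e^{ix_0}+\sum_lu_lr_l$, with complex slopes $\Abs{u_l}\leq1$. The matrix $m_{ab}=\Cov(r_a(Y),r_b(Z))$ satisfies the assumption of (\ref{eq:groth}) with $\kappa=\gamma$. Identify $\mathbb C$ with $\R^2$. For a suitable $\zeta$ of modulus one,
$$
\Abs{\E f(Y)f(Z)-\E f(Y)\E f(Z)}=\sum_{a,b}m_{ab}\,{\rm Re}(\zeta u_au_b)=\sum_{a,b}m_{ab}\langle\zeta u_a,\overline{u_b}\rangle.
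$$
By Krivine's theorem this is at most $\sqrt2\gamma$. Refine and enlarge the grid, and use bounded convergence.
\end{proof}

We measure the distance between the whole sample and its independent version by
$$
W_n=\inf\frac1n\sum_{j=1}^n\E\Abs{X_j-X_j^*},
$$
where the infimum is over all couplings of the two vectors. This is a Wasserstein distance, so it satisfies the triangle inequality.

\begin{lemma}\label{lem:grid}
Let $X_1,\ldots,X_n$ be L-weakly dependent, with values in a grid $x_0<\cdots<x_K$ whose spacings are at least $h$. Then, for every $F\in C^2(\R)$,
$$
W_n\leq\frac{2\sqrt{2K}}{h}D_n\qquad\mbox{and}\qquad\Abs{\Delta_n(F)}\leq\sqrt{2K}\,\Vert F''\Vert_\infty\Gamma_n.
$$
\end{lemma}
\begin{proof}
We couple one coordinate at a time, as in Marton~\cite{Mar96}. Take independent uniform variables $\xi_k$. Obtain $X_k^*$ by applying to $\xi_k$ the quantile function of $X_k$, and obtain $X_k$ by applying to $\xi_k$ the conditional quantile function given $X_1,\ldots,X_{k-1}$. The $L^1$ distance between two quantile functions equals that between the distribution functions. Therefore
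$$
\E\Abs{X_k-X_k^*}=\E\sum_{l=1}^K\Abs{c_l},\qquad c_l=\E(r_l(X_k)\mid X_1,\ldots,X_{k-1})-\E r_l(X_k).
$$
Fix signs $\varepsilon_l$, put $f=\sum\varepsilon_lr_l$, and let $g$ be the sign of $\sum\varepsilon_lc_l$. As a function of $X_1,\ldots,X_{k-1}$, $g$ has Lipschitz norm at most $2/h$, and it extends to $\R^{k-1}$ with the same norm. Thus
$$
\E\Big\vert\sum_l\varepsilon_lc_l\Big\vert=\Cov(f(X_k),g)\leq\frac2h\sum_{j<k}\gamma_{jk}.
$$
Apply (\ref{eq:khin}) and sum over $k$ to obtain the first bound.

For the second, take the two families independent of each other and put $F_k(x)=\E F(x+X_{k+1}^*+\cdots+X_n^*)$. Then
$$
\Delta_n(F)=\sum_{k=2}^n\big(\E F_k(S_{k-1}+X_k)-\E F_k(S_{k-1}+X_k^*)\big).
$$
By (\ref{eq:hoef}), the $k$-th term is bounded by $\Vert F''\Vert_\infty\int\sum_l\vert\Cov(\I_{S_{k-1}>y},r_l(X_k))\vert\,dy$. For $f$ as above, let $g$ now be a primitive of the sign of $y\mapsto\Cov(\I_{S_{k-1}>y},f(X_k))$. Then
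$$
\int\Abs{\Cov(\I_{S_{k-1}>y},f(X_k))}dy=\Cov(g(S_{k-1}),f(X_k))\leq\sum_{j<k}\gamma_{jk},
$$
and (\ref{eq:khin}) applies again.
\end{proof}

To use this lemma for arbitrary variables, we round them at random. Conditionally on $X_1,\ldots,X_n$, let $\tilde X_1,\ldots,\tilde X_n$ be independent and defined as follows. If $X_j\in[x_{l-1},x_l]$, then $\tilde X_j\in\{x_{l-1},x_l\}$ has conditional mean $X_j$. If $X_j\notin[x_0,x_K]$, then $\tilde X_j$ is the nearest point of the grid.

\begin{lemma}\label{lem:round}
If $X_1,\ldots,X_n$ are L-weakly dependent, then so are $\tilde X_1,\ldots,\tilde X_n$, with the same coefficients.
\end{lemma}
\begin{proof}
The conditional expectation of $f(\tilde X_j,j\in I)$ is a continuous, piecewise multilinear function of $X_j$, $j\in I$. Each of its partial derivatives is either zero or an average of difference quotients of $f$, so its Lipschitz norm is at most $\norm f$. The same holds for $g$, and the conditional covariance vanishes because $I\cap J=\emptyset$.
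\end{proof}

\section{Newman's inequality}

\subsection{The case of characteristic functions}

\begin{theorem}\label{teo:const}
Let $X_1,\ldots,X_n$ be L-weakly dependent. Then, for all real $t_1,\ldots,t_n$,
\begin{equation}\label{eq:max}
\Abs{\E e^{i\sum_jt_jX_j}-\prod_{j}\E e^{it_jX_j}}\leq\sqrt2\sum_{j<k}\max(t_j^2,t_k^2)\,\gamma_{jk}.
\end{equation}
In particular, $\vert\E e^{itS_n}-\E e^{itS_n^*}\vert\leq\sqrt2\,t^2\Gamma_n$. For each $n\geq2$ and $t\neq0$, the constant $\sqrt2$ in this last inequality is optimal, even within $\mathcal Q$.
\end{theorem}
\begin{proof}
Reorder the variables so that $\Abs{t_1}\leq\cdots\leq\Abs{t_n}$. The pair $Y=\sum_{j<k}t_jX_j$, $Z=t_kX_k$ is L-weakly dependent with coefficient $t_k^2\sum_{j<k}\gamma_{jk}$. Apply Lemma~\ref{lem:pair} successively for $k=n,\ldots,2$ and add the errors to obtain (\ref{eq:max}).

For the optimality we may take $t>0$. Let $F(x)=e^{itx}$ and assume that $\Abs{\Delta_n(F)}\leq C\Gamma_n$ on $\mathcal Q$. Given an integer $p\geq1$, put $h=\pi/(2tp)$ and consider the matrix whose nonzero entries are
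$$
m_{00}=m_{0p}=m_{p0}=1,\qquad m_{pp}=-1.
$$
This is the usual extremal matrix for (\ref{eq:groth}) in the plane. It is admissible, since $\Abs{y_0+y_p}+\Abs{y_0-y_p}\leq2=\sum m_{ab}$. Moreover, $\sum m_{ab}e^{it(a+b)h}=2+2i$ and $\partial_h^2F=-h^{-2}(2-2\cos th)F$. So Lemma~\ref{lem:test} gives $C\geq\sqrt2\,h^{-2}(2-2\cos th)$. Letting $p\to\infty$, we find $C\geq\sqrt2\,t^2$.
\end{proof}

The weights in (\ref{eq:max}) are larger than those in (\ref{eq:newman}). We now show that no power of the smaller frequency can be gained. The case $\beta=1$ below is Newman's original form.

\begin{theorem}\label{teo:freq}
For every $\beta\in(0,1]$ there exists $n$ with the following property. For every $C>0$ there are a bounded, strictly stationary, L-weakly dependent sequence and $t_1,\ldots,t_n\geq0$ such that
$$
\Abs{\E e^{i\sum_jt_jX_j}-\prod_{j}\E e^{it_jX_j}}>C\sum_{j<k}\max(t_j,t_k)^{2-\beta}\min(t_j,t_k)^\beta\,\gamma_{k-j}.
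$$
\end{theorem}
\begin{proof}
Fix $m$ such that $2^{m-1}\beta>2$, and let $n=2^m$. For a large even integer $M$, put $e_r=2^m-2^r$ and $h_r=M^{-e_r}$, so that $h_1<\cdots<h_m=1$. Let $(\xi_1,\ldots,\xi_m)$ be uniform on the vectors in $\{0,1\}^m$ with even sum, and let $Z^r=h_r\xi_r$. We claim that these variables are L-weakly dependent with
$$
g_{rm}=g_{mr}=h_1h_{r+1},\quad r<m,
$$
and all other coefficients equal to zero.

Every proper subfamily is independent, so we need only consider partitions of $\{1,\ldots,m\}$ into nonempty sets $I$ and $J$. The vector $(\xi_r)$ has density $1+\prod_r(-1)^{\xi_r}$ with respect to independent fair bits. Writing $\E_0$ for the expectation under the latter,
$$
\Cov(f,g)=\E_0\Big(f\prod_{r\in I}(-1)^{\xi_r}\Big)\,\E_0\Big(g\prod_{r\in J}(-1)^{\xi_r}\Big).
$$
Averaging first over the bit with the smallest index in $I$ shows that the first factor is bounded by $\norm f\min_{r\in I}h_r$. The second factor is bounded in the same way. Hence $\Abs{\Cov(f,g)}\leq\norm f\norm g\,h_1h_k$, where $k$ is the smallest index not in the same part as 1. The partition separates $k-1$ from $k$, so it separates one of them from $m$. The corresponding coefficient is at least $h_1h_k$, which proves the claim.

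Apply Lemma~\ref{lem:embed} with $p_r=2^r$. The differences $p_r-p_s$, $r\neq s$, are all distinct, so $\gamma_{p_s-p_r}=g_{rs}$ for $r<s$. Choose $t_{p_r}=\pi/h_r$ and $t_j=0$ for the other indices. Then
$$
\sum_jt_jX_j=\pi\sum_r\frac{Z_0^r}{h_r}+\pi\sum_{r\neq s}\frac{Z^s_{p_r-p_s}}{h_r}.
$$
The first term is a multiple of $2\pi$, and the summands of the second are independent. So the joint characteristic function has modulus $\prod_{r\neq s}\Abs{\cos(\pi h_s/(2h_r))}$. This tends to 1 as $M\to\infty$, since each ratio $h_s/h_r$ either is an even integer or tends to 0. On the other hand, $\E e^{it_{p_r}X_{p_r}}$ contains the factor $\E(-1)^{\xi_r}=0$. Thus the left side of the required inequality tends to 1.

Finally, $2e_r-e_1-e_{r+1}=2$ and $e_r\geq2^{m-1}$ for $r<m$. So the sum on the right side equals $\pi^2\sum_{r<m}M^{2-\beta e_r}$, which tends to 0.
\end{proof}

\subsection{General test functions}
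For a complex measure $\mu$ on $\R$, denote by $\Vert\mu\Vert$ its total variation and put $\hat\mu(x)=\int e^{itx}\mu(dt)$. We use the same notation for the Fourier transform of a function. The next result says that the only inequalities of Newman type are those obtained by integrating the one for characteristic functions.

\begin{theorem}\label{teo:FS}
Let $F:\R\to\R$ be continuous.
\begin{enumerate}
\item[(a)] If $F\in C^2(\R)$ and $F''=\hat\mu$ with $\Vert\mu\Vert<\infty$, then $\Abs{\Delta_n(F)}\leq\sqrt2\,\Vert\mu\Vert\,\Gamma_n$ for every $n$ and all L-weakly dependent $X_1,\ldots,X_n$.
\item[(b)] Conversely, assume that for some $n\geq2$ and $C<\infty$ we have $\Abs{\Delta_n(F)}\leq C\Gamma_n$ for every centered sequence in $\mathcal Q$. Then $F\in C^2(\R)$ and $F''=\hat\mu$ with $\Vert\mu\Vert\leq C$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $F_t(x)=t^{-2}(1+itx-e^{itx})$ and $F_0(x)=x^2/2$. Then $\Abs{F_t(x)}\leq x^2/2$ and $F(x)=F(0)+F'(0)x+\int F_t(x)\,\mu(dt)$. Now $\Delta_n$ vanishes on affine functions. So $\Abs{\Delta_n(F_t)}\leq\sqrt2\,\Gamma_n$, by Theorem~\ref{teo:const} if $t\neq0$ and by continuity if $t=0$. It remains to integrate with respect to $\mu$.

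(b) Fix $h>0$ and put $w_r=\partial_h^2F((r+1)h)$. Lemma~\ref{lem:test}, applied to matrices with a single positive entry, gives $\Abs{w_r}\leq C$. We claim that every finitely supported real sequence $(z_r)$ satisfies
\begin{equation}\label{eq:dual}
\Big\vert\sum_rz_rw_r\Big\vert\leq C\lambda,\qquad\mbox{where }\lambda=\sup_u\Big\vert\sum_rz_re^{iru}\Big\vert.
\end{equation}
We may assume $\lambda>0$. Take $N=2M+1$ large, and let $(q_r)$ be the $N$-periodic sequence equal to $(z_r)$ on $[-M,M]$. With $a$ and $b$ ranging over $[-M,M]$, put
$$
\bar w=\frac1{N^2}\sum_{a,b}w_{a+b},\qquad\alpha=\frac1N\sum_{a,b}(q_{a+b}-\bar q)w_{a+b}.
$$
Apply (\ref{eq:test}) to the matrices that Example~\ref{ex:cyclic} associates with $q$ and with $-q$. This gives $\Abs{\pm\alpha+\lambda\bar w}\leq C\lambda$ for both signs, that is, $\Abs\alpha+\lambda\Abs{\bar w}\leq C\lambda$. As $\Abs{N\bar q}\leq\lambda$, it follows that
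$$
\Big\vert\sum_{\Abs r<N}\Big(1-\frac{\Abs r}N\Big)q_rw_r\Big\vert=\Abs{\alpha+N\bar q\,\bar w}\leq C\lambda.
$$
The indices with $\Abs r>M$ contribute a bounded number of nonzero terms, each of order $1/N$. Letting $M\to\infty$ proves (\ref{eq:dual}).

Now let $\phi$ be a real, smooth, compactly supported function, and choose $z_r=h\phi((r+1)h)$. By Poisson's summation formula, $\lambda\leq\Vert\hat\phi\Vert_\infty+o(1)$ as $h\to0$. Summing by parts,
$$
\sum_rz_rw_r=h\sum_rF(rh)\,\partial_h^2\phi(rh)\longrightarrow\int F\phi''.
$$
Hence $\vert\int F\phi''\vert\leq C\Vert\hat\phi\Vert_\infty$. We finish with the classical duality argument for Fourier--Stieltjes transforms (see Eberlein~\cite{Ebe55}). By the Hahn--Banach and Riesz theorems, there is a complex measure $\mu_0$ with $\Vert\mu_0\Vert\leq C$ such that
$$
\int F\phi''={\rm Re}\int\hat\phi\,d\mu_0=\int\phi\,{\rm Re}\,\hat\mu_0
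$$
for all such $\phi$. So the distributional second derivative of $F$ is the continuous function ${\rm Re}\,\hat\mu_0$. This equals $\hat\mu$ for $\mu(B)=\frac12(\mu_0(B)+\overline{\mu_0(-B)})$.
\end{proof}

\begin{remark}\rm
For positively or negatively associated variables, $\Abs{\Delta_n(F)}\leq\Vert F''\Vert_\infty\Gamma_n$ whenever $F'$ is Lipschitz~\cite{BV02}. By Theorem~\ref{teo:FS}, no bound of the form $C\Gamma_n$ holds under quasi-association for $F(x)=\max(x,0)^2$. Smoothing does not help, as it also fails when $F''=1+\tanh$. Indeed, the averages of $\hat\mu$ over $[0,T]$ and over $[-T,0]$ have the same limit $\mu(\{0\})$, so $\hat\mu$ cannot have different limits at $\pm\infty$.
\end{remark}

\section{The distance to independence}
Since bounds that are linear in the coefficients are not available in general, we look for the best power. The first bound below applies to every Lipschitz function $f$ of the sample, because the expectations of $f(X_1,\ldots,X_n)$ and $f(X_1^*,\ldots,X_n^*)$ differ by at most $n\norm fW_n$.

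\begin{theorem}\label{teo:coupling}
Let $X_1,\ldots,X_n$ be L-weakly dependent.
\begin{enumerate}
\item[(a)] If $\Var(X_j)\leq s^2$ for every $j$, then $W_n\leq20\,s^{1/5}D_n^{2/5}$.
\item[(b)] If the variables take values in $[0,1]$ and $D_n\leq1$, then $\Abs{\Delta_n(F)}\leq3n\Vert F''\Vert_\infty D_n^{4/5}$ for every $F\in C^2(\R)$ with bounded second derivative.
\end{enumerate}
\end{theorem}
\begin{proof}
If $D_n=0$ the variables are independent, so we assume $D_n>0$.

(a) Dividing the variables by $s$ divides the coefficients by $s^2$. So we may assume that the variables are centered and $s=1$. Then $W_n\leq2$, and we may also assume $D_n\leq1$. Put $N=\lceil D_n^{-2/5}\rceil\leq2D_n^{-2/5}$, and round the variables to the grid
$$
x_l=\frac{l}{N+1-\Abs l},\qquad-N\leq l\leq N.
$$
This grid is symmetric, has $2N$ spacings and ends at $x_N=N$. For $0\leq l<N$,
$$
\frac1N\leq x_{l+1}-x_l=\frac{N+1}{(N-l)(N+1-l)}\leq\frac{2(1+x_l)^2}{N}.
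$$
Inside the grid, the mean rounding error is at most half the spacing. At a point $x$ outside it, the error is $\Abs x-N\leq x^2/N$. Hence
$$
\E\vert X_j-\tilde X_j\vert\leq\frac{\E(1+\Abs{X_j})^2}N\leq\frac4N,
$$
and the same holds for $X_j^*$. By the triangle inequality and Lemmas~\ref{lem:grid} and~\ref{lem:round},
$$
W_n\leq\frac8N+4N^{3/2}D_n\leq(8+4\cdot2^{3/2})D_n^{2/5}\leq20D_n^{2/5}.
$$

(b) Take again $N=\lceil D_n^{-2/5}\rceil$, and round to the grid $0,1/N,\ldots,1$. The change in $S_n$ has conditional mean zero and conditional variance at most $n/(4N^2)$. By Taylor's formula, $\E F(S_n)$ changes by at most $n\Vert F''\Vert_\infty/(8N^2)$, and so does $\E F(S_n^*)$. The same two lemmas give
$$
\Abs{\Delta_n(F)}\leq n\Vert F''\Vert_\infty\Big(\frac1{4N^2}+\sqrt{2N}D_n\Big)\leq3n\Vert F''\Vert_\infty D_n^{4/5}.
$$
\end{proof}

Neither exponent can be increased. For (a) this is true at every sample size.

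\begin{theorem}\label{teo:lower}
There exist $c>0$ and sequences in $\mathcal Q$, with values in $[0,1]$ and arbitrarily small $\gamma_1>0$, such that
$$
\sup_{\norm F\leq1}\Delta_2(F)\geq c\,\gamma_1^{2/5},\qquad\sup_{\Vert F''\Vert_\infty\leq1}\Delta_2(F)\geq c\,\gamma_1^{4/5},
$$
and $W_n\geq c\,\gamma_1^{2/5}\geq c\,D_n^{2/5}$ for every $n\geq2$.
\end{theorem}
\begin{proof}
Let $N$ be an odd prime, $\chi$ the Legendre symbol modulo $N$, and $h=1/(18N)$. By Example~\ref{ex:cyclic}, the matrix with entries
$$
m_{6N+3a,\,6N+3b}=\frac{\chi(a+b)+N^{-1/2}}{32N^2},\qquad0\leq a,b<N,
$$
and zeros elsewhere, is admissible. Let $\nu$ give mass $1/2$ to 0 and mass $1/(4N)$ to each of the points $(6N+3a)h$ and $(6N+3a+1)h$, $0\leq a<N$. The terms of $\rho$ have disjoint supports and the entries are bounded by $1/(16N^2)$, so $\nu\otimes\nu+\rho\geq0$. Example~\ref{ex:matrix} gives a sequence in $\mathcal Q$, with values in $[0,1]$, for which $\gamma_1=h^2/(32\sqrt N)$ is a constant multiple of $N^{-5/2}$.

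Fix a smooth function $\omega:\R\to[0,1]$, supported in $(-1,1)$, with $\omega(0)=1$, and put
$$
F(x)=-\sum_{r=0}^{2N-2}\chi(r)\,\omega\Big(\frac xh-12N-3r-1\Big).
$$
Then $\Abs F\leq1$, $\norm F=O(N)$ and $\Vert F''\Vert_\infty=O(N^2)$. The integral of $F$ with respect to $d_{6N+3a}*d_{6N+3b}$ is $2\chi(a+b)$.

By (\ref{eq:laws}), $\Delta_2(F)=\int F\,d(\bar\rho*\nu^{*2})$. The measure $\nu^{*2}$ has mass $1/4$ at 0, and its other atoms are at least $6Nh$. These do not contribute, because $\bar\rho$ is carried by $[12Nh,\infty)$ and $F$ vanishes on $[18Nh,\infty)$. Therefore
\begin{equation}\label{eq:gap}
\Delta_2(F)=\frac1{64N^2}\sum_{a,b=0}^{N-1}\chi(a+b)\big(\chi(a+b)+N^{-1/2}\big)=\frac{N-1}{64N}\geq\frac1{96}.
\end{equation}
Normalizing $F$ gives the first two assertions. By stationarity, in any coupling and for every $j$,
$$
\E\vert X_j-X_j^*\vert+\E\vert X_{j+1}-X_{j+1}^*\vert\geq\Delta_2(F)/\norm F.
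$$
Summing over $\lfloor n/2\rfloor$ disjoint pairs gives the last assertion.
\end{proof}

For comparison, under positive or negative association the second supremum in Theorem~\ref{teo:lower} is at most $\gamma_1$. The first is then at most $2\gamma_1^{1/2}$, as one sees by averaging $F$ over intervals of length $2\gamma_1^{1/2}$.

\begin{remark}\rm
For variables with values in $\{0,\ldots,K\}$, Lemma~\ref{lem:grid} bounds the total variation distance between the sample and its independent version by $\sqrt{8K}\,\Gamma_n$. The order $\sqrt K$ is optimal. Indeed, after multiplication by $K=18N$, the sequence just constructed is integer valued with $\gamma_1=1/(32\sqrt N)$, while (\ref{eq:gap}) keeps the distance bounded away from zero.
\end{remark}

\section{The bias of U-statistics}
We now accumulate these comparisons over all pairs in a long sample. Let $(X_j)$ be strictly stationary and uniformly distributed on $[0,1]$. By a \emph{regular kernel} we mean a symmetric $C^1$ function $\Phi$ on $[0,1]^2$ with a continuous mixed derivative $A=\partial_1\partial_2\Phi$. The bias of the corresponding U-statistic is
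$$
B_n(\Phi)=\binom n2^{-1}\sum_{1\leq j<k\leq n}\E\Phi(X_j,X_k)-\iint\Phi.
$$
Put $T_n(x)=\sum_{j=1}^n(\I_{X_j>x}-1+x)$ and $R_n(x,y)=\E\,T_n(x)T_n(y)$. By (\ref{eq:hoef}),
\begin{equation}\label{eq:bias}
n(n-1)B_n(\Phi)=\iint A\,(R_n-nR_1).
\end{equation}

\begin{remark}\label{rem:image}\rm
Suppose that $X_j=\phi(Y_j)$, where $\phi:\R\to[0,1]$ is Lipschitz and $(Y_j)$ is stationary with absolutely summable covariances. Suppose also that each $H_{Y_j,Y_k}$ has constant sign, as it does for positively associated, negatively associated and Gaussian sequences. Then $\iint\vert H_{Y_j,Y_k}\vert=\Abs{\Cov(Y_j,Y_k)}$. The mixed derivative of $\Phi(\phi(y),\phi(z))$ is bounded by $\Vert A\Vert_\infty\norm\phi^2$. So (\ref{eq:hoef}) gives $B_n(\Phi)=O(1/n)$ for every regular kernel.
\end{remark}

Under L-weak dependence the same conclusion requires a faster decay.

\begin{theorem}\label{teo:bias}
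Let $(X_j)$ be strictly stationary, uniformly distributed on $[0,1]$ and L-weakly dependent, with $\gamma_k=O(k^{-\theta})$ for some $\theta>6/5$. Then $B_n(\Phi)=O(1/n)$ for every regular kernel.
\end{theorem}
\begin{proof}
We may assume that $\theta<3/2$ and $\Abs A\leq1$. Below, $C$ denotes constants that do not depend on $n$ or $k$.

We first bound $\E\Vert T_n\Vert_2^2$, where the norm is that of $L^2[0,1]$. Consider the grid $0,1/N,\ldots,1$. Let $\tau_l$ equal 1 on the $l$-th interval of the grid and decrease linearly to 0 over each of the two neighbouring intervals. We have $\min(y,z)=\sum_l\min(r_l(y),r_l(z))$ on $[0,1]^2$. The $l$-th term equals $Nr_l(y)r_l(z)$ unless both $y$ and $z$ lie in the $l$-th interval. Thus
$$
0\leq\min(y,z)-N\sum_lr_l(y)r_l(z)\leq\frac1N\sum_l\tau_l(y)\tau_l(z).
$$
For any signs, $\norm{\sum\varepsilon_lr_l}=1$ and $\norm{\sum\varepsilon_l\tau_l}\leq2N$. Averaging the covariance inequality over random signs gives
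$$
\sum_l\Cov(r_l(X_0),r_l(X_k))\leq\gamma_k,\qquad\sum_l\Cov(\tau_l(X_0),\tau_l(X_k))\leq4N^2\gamma_k.
$$
Since $\E\tau_l(X_0)\leq2/N$, we obtain, with $X_k^*$ independent of $X_0$,
$$
\int_0^1H_{X_0,X_k}(x,x)\,dx=\E\min(X_0,X_k)-\E\min(X_0,X_k^*)\leq5N\gamma_k+\frac4{N^2}.
$$
For $N=\lceil k^{\theta/3}\rceil$ this is at most $Ck^{-2\theta/3}$. Summing over pairs of indices,
\begin{equation}\label{eq:trace}
\E\Vert T_n\Vert_2^2\leq Cn^{2-2\theta/3}.
\end{equation}

Next, let $1\leq m<n$ and $L(x,y)=\E\,T_m(x)(T_n(y)-T_m(y))$. If $u$ and $v$ are measurable and bounded by 1, then applying Definition~\ref{def:weak} to their primitives gives
\begin{equation}\label{eq:cut}
\Abs{\iint u(x)v(y)L(x,y)\,dx\,dy}\leq\sum_{k<n}k\gamma_k\leq Cn^{2-\theta}.
\end{equation}
Write $A=\sum_p\lambda_p\,e_p\otimes e_p$, with $(e_p)$ orthonormal in $L^2[0,1]$. Given $\eta>0$, let $A_\eta$ be the finite sum of the terms with $\Abs{\lambda_p}>\eta$. The operator with kernel $A-A_\eta$ has norm at most $\eta$. So (\ref{eq:trace}) and stationarity give
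$$
\Abs{\iint(A-A_\eta)L}\leq\eta\,\E\big(\Vert T_m\Vert_2\Vert T_n-T_m\Vert_2\big)\leq C\eta\,n^{2-2\theta/3}.
$$
By Bessel's inequality, $\sum_p\lambda_p^2e_p(x)^2\leq\int A(x,y)^2dy\leq1$. Hence $\sum_{\Abs{\lambda_p}>\eta}\Abs{\lambda_p}e_p(x)^2\leq1/\eta$. Thus $A_\eta(x,y)$ is the inner product of a vector depending on $x$ and a vector depending on $y$, both of norm at most $\eta^{-1/2}$. Approximating these by simple functions, (\ref{eq:groth}) and (\ref{eq:cut}) give $\vert\iint A_\eta L\vert\leq Cn^{2-\theta}/\eta$.

Choose $\eta=n^{-\theta/6}$. The numbers $a_n=\iint AR_n$ then satisfy
$$
\Abs{a_n-a_m-a_{n-m}}=2\Abs{\iint AL}\leq Cn^{2-5\theta/6}.
$$
As $2-5\theta/6<1$, repeated halving yields
$$
\Abs{a_n}\leq n\Abs{a_1}+C\sum_{l\geq0:\ 2^l\leq n}2^l(n/2^l)^{2-5\theta/6}\leq Cn.
$$
The conclusion follows from (\ref{eq:bias}).
\end{proof}

\begin{theorem}\label{teo:biaslower}
For every $\theta\in(1,6/5)$ there exist a strictly stationary L-weakly dependent sequence, uniformly distributed on $[0,1]$ and with $\gamma_k\leq k^{-\theta}$, and a regular kernel $\Phi$, such that $\limsup_nn\Abs{B_n(\Phi)}=\infty$.
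\end{theorem}
\begin{proof}
As $3/\theta>5/2$, we may choose primes $N_r\equiv1\pmod4$, $r\geq1$, such that $16^{-r}N_r^{3/\theta-5/2}\to\infty$. Put
$$
h_r=\frac{2^{-r}}{N_r},\qquad n_r=\lfloor N_r^{3/\theta}\rfloor,\qquad\kappa_r(k)=\max\Big(1-\frac{\Abs k}{n_r},0\Big).
$$
With $\chi_r$ the Legendre symbol modulo $N_r$, let
$$
\Sigma_r(a,b)=\I_{a=b}+N_r^{-1/2}\chi_r(a-b),\qquad0\leq a,b<N_r.
$$
This matrix is symmetric with unit diagonal. By the value of the Gauss sums, its eigenvalues lie in $\{0,1,2\}$. Since $\kappa_r$ is positive definite, there is a centered Gaussian family $G=(G_{j,r,a})$, stationary in $j\in\Z$, with
$$
\E\,G_{j,r,a}G_{k,s,b}=\I_{r=s}\,\kappa_r(j-k)\,\Sigma_r(a,b).
$$
Divide $(2^{-r},2^{1-r}]$ into $N_r$ intervals of length $h_r$. Let $\psi_{r,a}$ equal $-1$ on the left half of the $a$-th interval, $1$ on its right half, and 0 elsewhere. The functions $\Lambda_{r,a}(x)=\int_x^1\psi_{r,a}$ are nonnegative, are nonzero on disjoint intervals, and have integral $h_r^2/4$. Conditionally on $G$, let the $X_j$ be independent, with densities
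$$
1+\sum_{r,a}\sin(G_{j,r,a})\,\psi_{r,a}(x),\qquad0<x\leq1.
$$
The sequence is strictly stationary, and it is uniformly distributed because $\E\sin G_{j,r,a}=0$.

To check the L-weak dependence, take $f$, $g$, $I$, $J$ as in Definition~\ref{def:weak}. By conditional independence, the covariance equals $\Cov(\bar f(G),\bar g(G))$, where the bars denote conditional expectations given $G$. Integration by parts gives $\vert\int\psi_{r,a}\phi\vert\leq\norm\phi h_r^2/4$ for every Lipschitz $\phi$. So the derivative of $\bar f$ with respect to $G_{j,r,a}$ is bounded by $\norm fh_r^2/4$, and it vanishes if $j\notin I$. The same holds for $\bar g$ and $J$.

We use the Gaussian covariance identity (see Houdr\'e, P\'erez-Abreu and Surgailis~\cite{HPS98}). For a centered Gaussian vector $G$ with covariance matrix $\Sigma$, an independent copy $G'$, and smooth functions with bounded gradients, it reads
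$$
\Cov(\bar f(G),\bar g(G))=\int_0^1\E\big\langle\Sigma\nabla\bar f(G),\nabla\bar g(uG+\sqrt{1-u^2}\,G')\big\rangle\,du.
$$
Apply it after discarding the terms with $r>r_0$ from the densities, and then let $r_0\to\infty$. This is legitimate because the densities converge in $L^1$, uniformly in $G$. As $\Sigma_r$ has norm at most 2, we obtain L-weak dependence with
$$
\gamma_k=\sum_r2N_r\Big(\frac{h_r^2}4\Big)^2\kappa_r(k)\leq\sum_{r:\ n_r>k}16^{-r}N_r^{-3}\leq k^{-\theta}.
$$

For standard jointly Gaussian variables with correlation $\varrho$, the expected product of their sines is $e^{-1}\sinh\varrho$. Hence, for $k\geq1$,
$$
H_{X_0,X_k}(x,y)=e^{-1}\sum_{r,a,b}\sinh\big(\kappa_r(k)\Sigma_r(a,b)\big)\Lambda_{r,a}(x)\Lambda_{r,b}(y).
$$
At each point $(x,y)$ at most one term is nonzero, and its sign does not depend on $k$. So there is no cancellation in $R_n-nR_1=2\sum_{k=1}^{n-1}(n-k)H_{X_0,X_k}$. Take $n=n_r$, keep only the terms with this $r$ and $a\neq b$, and use $\Abs{\sinh x}\geq\Abs x$. With absolute constants $c,c'>0$,
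$$
\frac1{n}\iint\Abs{R_n-nR_1}\geq c\,n_rN_r^{3/2}h_r^4\geq c'\,16^{-r}N_r^{3/\theta-5/2}\longrightarrow\infty.
$$
The left side is the norm of the functional $A\mapsto n^{-1}\iint A(R_n-nR_1)$ on the space of continuous symmetric functions. By the Banach--Steinhaus theorem, these functionals are unbounded at some $A$. By (\ref{eq:bias}), the kernel $\Phi(x,y)=\int_0^x\int_0^yA$ has the required property.
\end{proof}

The examples used in~\cite{AO17} to separate L-weak dependence from quasi-association are Lipschitz transformations of associated variables. Theorem~\ref{teo:biaslower} shows that such transformations do not exhaust the class. By Remark~\ref{rem:image}, the sequence just constructed is not a coordinatewise Lipschitz image of any stationary positively associated, negatively associated or Gaussian real sequence with absolutely summable covariances.

\end{document}
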